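\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\G}{\mathbf G}
\newcommand{\V}{\mathbf V}
\newcommand{\Sy}{\mathbf S}
\newcommand{\PP}{\mathbf P}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\bpi}{\boldsymbol\pi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Zeros and relaxation rates of bulk queues]{Zeros of multi-orthogonal polynomials and relaxation rates of queues with bounded bulk service}
\author{Claude}
\date{Autonomous unpublished manuscript}

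\begin{abstract}
We study Markovian queues with single arrivals, services in batches of maximal size $m$, and arbitrary state-dependent rates. Their multi-orthogonal polynomials have complex zeros. We prove that the number of these zeros in any disk centered at the origin agrees with the corresponding number for the birth-and-death queue with the same arrival rates and invariant measure, up to an arbitrarily small relative error and a dilation of the disk that depends only on $m$ and on that error. The same comparison holds between a finite irreducible Markov generator with no cycle longer than $m+1$ and its symmetric part. In particular, the spectral gap of such a generator is comparable to its Poincar\'e constant, uniformly in the rates and in the number of states.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Queues whose server takes customers in batches of bounded size go back to N.~Bailey \cite{Ba}. In \cite{Fi} U.~Fidalgo treated the system $M/M(m,m)/1$, which has constant rates and batches of exactly $m$ customers, by means of multi-orthogonal polynomials. The aim there is to write the transition probabilities as integrals over a subset of the complex plane, and to read the long-time behavior from the position of that subset. We take up this question when all the rates depend arbitrarily on the length of the queue.

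Fix $m\in\mathbb N$. When $n\in\mathbb Z_+=\{0,1,\ldots\}$ customers are present, a new one arrives at rate $\lambda_n>0$, and a batch of size $k\le\min\{n,m\}$ leaves at rate $\mu_{n,k}\geq0$. We assume that $\mu_{n,m}>0$ for $n\ge m$. No bounds or regularity are imposed on the rates. The generator $\A=[a_{i,j}]$ has entries
\[
a_{n,n+1}=\lambda_n,\qquad a_{n,n-k}=\mu_{n,k},\qquad a_{n,n}=-\lambda_n-\sum_k\mu_{n,k},
\]
and zeros elsewhere. Let $\PP(t)=[P_{i,j}(t)]$ be the minimal transition function. It is the increasing limit of $e^{t\A_n}$, where $\A_n$ is the section of $\A$ on $\{0,\ldots,n-1\}$.

When $m=1$, S.~Karlin and J.~McGregor \cite{KM} expressed $\PP(t)$ through orthogonal polynomials. The generator is then symmetrizable, and the min-max principle locates its spectrum. When $m>1$ no such principle is available, and the spectral theory has relied on special structure. Two-diagonal recurrences lead to starlike sets \cite{AKS}, and positive bidiagonal factorizations lead to real spectra \cite{BFM}. The second method has a limited reach in continuous time: M.~Ma\~nas \cite{Ma} showed that a conservative banded generator with unbounded rates, all of whose shifted sections admit such factorizations, is tridiagonal.

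For general rates the known estimates go in one direction. By a theorem of R.~Kellogg and A.~Stephens \cite{KS}, the eigenvalues of $-\A_n$ lie in the sector $\Sigma_\theta$, where
\[
\Sigma_\varphi=\{0\}\cup\{z:|\arg z|\le\varphi\},\qquad \theta=\frac\pi2-\frac{\pi}{m+1}.
\]
Ky Fan's inequalities \cite{Fa} bound the number of small eigenvalues from above in terms of the symmetric part of the generator. The difficulty is to show that small eigenvalues, other than the Perron root, exist at all. J.~Mehta and L.~Schulman \cite{MS} bounded the gap of a general finite chain from above in terms of its symmetric part, with a loss that is polynomial in the number of states, and they showed that some such loss is unavoidable. For sectorial elliptic operators, asymptotic lower bounds for the counting function were obtained from traces by M.~Agranovich and A.~Markus \cite{AM}, in a setting where that function has polynomial growth. We prove a lower bound that holds at every radius, with no growth condition and no dependence on the dimension.

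Let the polynomials $Q_n$ and the vector polynomials $\mathbf q_k=(q_{0,k},\ldots,q_{m-1,k})$ be defined by
\begin{equation}\label{rec}
zQ_n(z)=\sum_ja_{n,j}Q_j(z),\qquad z\mathbf q_k(z)=\sum_i\mathbf q_i(z)a_{i,k},\qquad n,k\in\mathbb Z_+,
\end{equation}
with $Q_0=1$ and $q_{j,k}=\delta_{j,k}$ for $k<m$. For the system $M/M(m,m)/1$ these are the two families of \cite{Fi}. Since $\lambda_0\cdots\lambda_{n-1}Q_n(z)=\det(z-\A_n)$, the zeros of $Q_n$ are the eigenvalues of $\A_n$. We also need the resolvent functions (compare \cite{Ka})
\[
f_j(z)=\int_0^\infty e^{-zt}P_{0,j}(t)\,dt,\qquad \re z>0,\quad j=0,\ldots,m-1.
\]
Put $\theta_1=\frac\pi2-\frac{\pi}{2(m+1)}$, and let $\Gamma$ be the boundary of $1-\Sigma_{\theta_1}$, oriented upwards.

\begin{theorem}\label{formula}
The functions $f_j$ extend holomorphically to $\mathbb C\setminus(-\Sigma_\theta)$, and
\[
P_{n,k}(t)=\frac1{2\pi i}\int_\Gamma e^{zt}\,Q_n(z)\sum_{j=0}^{m-1}q_{j,k}(z)f_j(z)\,dz,\qquad t>0,\quad n,k\in\mathbb Z_+.
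\]
\end{theorem}

This is an elementary consequence of Cauchy's formula. It identifies the relaxation rates of the queue with the singularities of the $f_j$, but it does not locate them. For that purpose we introduce a second queue. Fix any positive solution $\bpi=(\pi_n)$ of $\bpi\A=0$. One always exists (see Subsection \ref{pmain}). The \emph{companion} is the birth-and-death process with birth rates $\lambda_n$ and death rates $\pi_{n-1}\lambda_{n-1}/\pi_n$. Its generator $\widetilde\A$ is symmetric in $\ell^2(\bpi)$, and on finitely supported sequences
\[
\widetilde\E(f)=\langle-\widetilde\A f,f\rangle=\sum_n\pi_n\lambda_n|f(n+1)-f(n)|^2 .
\]
By the spectrum of the companion we mean that of the self-adjoint operator given by the closure of this form. For a finite matrix $\B$, let $N(\B,r)$ be the number of its eigenvalues in $\{|z|\le r\}$, with algebraic multiplicity. Our main result follows.

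\begin{theorem}\label{main}
For each $\varepsilon\in(0,1)$ there is $C=C(m,\varepsilon)$ such that, for all rates as above, all $n\in\mathbb N$ and all $r>0$, the number $N(\A_n,r)$ of zeros of $Q_n$ in $\{|z|\le r\}$ satisfies
\begin{equation}\label{maineq}
(1-\varepsilon)\,N(\widetilde\A_n,r/C)\le N(\A_n,r)\le(1+\varepsilon)\,N(\widetilde\A_n,Cr).
\end{equation}
Suppose in addition that the companion has discrete spectrum. Then the $f_j$ are meromorphic in $\mathbb C$, and the zeros of $Q_n$ converge locally, with multiplicities, to a discrete multiset $\mathcal Z$ whose points are exactly the poles of $(f_0,\ldots,f_{m-1})$. The inequalities \eqref{maineq} also hold between the counting functions of $\mathcal Z$ and of the spectrum of the companion.
\end{theorem}

Taking $\varepsilon<1/k$, we see that the $k$th smallest zero of $Q_n$ is comparable in modulus to the $k$th zero of an ordinary orthogonal polynomial, with constants depending only on $m$ and $k$.

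The proof uses little about the queue beyond the fact that its transition graph has no cycle longer than $m+1$. Here a cycle is a closed directed path with distinct vertices.

\begin{theorem}\label{general}
Let $\A'$ be an irreducible conservative generator on a finite set, with stationary law $\bpi$, whose transition graph has no cycle longer than $m+1$. Let $\V\ge0$ be diagonal, let $\B$ be $\V-\A'$ or a principal submatrix of it, and let $\Sy=(\B+\B^*)/2$, the adjoint being taken in $\ell^2(\bpi)$. For each $\varepsilon\in(0,1)$ there is $C=C(m,\varepsilon)$ such that
\begin{equation}\label{geneq}
(1-\varepsilon)\,N(\Sy,r/C)\le N(\B,r)\le(1+\varepsilon)\,N(\Sy,Cr),\qquad r>0.
\end{equation}
\end{theorem}

These comparisons determine the speed of convergence to the steady state up to a constant. Let $\Pi$ denote the orthogonal projection of $\ell^2(\bpi)$ onto the constants.

\begin{corollary}\label{gap}
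There is $C=C(m)$ with the following properties.
\begin{enumerate}
\item Let $\A'$ be as in Theorem \ref{general}, with at least two states. Let $\gamma$ be the least real part of a nonzero eigenvalue of $-\A'$, and $\gamma_S$ the spectral gap of its symmetric part. Then $\gamma_S\le\gamma\le C\gamma_S$, and $\|e^{t\A'}-\Pi\|\le e^{-\gamma t/C}$ for all $t\ge0$.
\item Suppose that the queue is positive recurrent with stationary law $\bpi$. Let $\gamma=-\lim_{t\to\infty}t^{-1}\log\|\PP(t)-\Pi\|_{\ell^2(\bpi)}$, and let $\widetilde\gamma$ be the infimum of $\widetilde\E(f)/\Var_{\bpi}f$ over finitely supported $f\neq0$. Then $\widetilde\gamma/2\le\gamma\le C\widetilde\gamma$.
\end{enumerate}
\end{corollary}

The number $\widetilde\gamma$ is the gap of the companion, which Hardy inequalities give explicitly up to an absolute factor \cite{Mi,Ch}.

\begin{remark}
The constant in \eqref{geneq} must depend on $m$. For the directed cycle of length $m+1$ with unit rates and $\varepsilon<1/2$, it is at least $1/\sin\frac\pi{m+1}$. Our proof gives no explicit value for it.

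The hypothesis on cycles cannot be replaced by a sector condition. Let $\mathbf R$ be the de Bruijn chain on $\{\pm1\}^n$, which shifts a word and appends a fair sign, and put $\B=(\I-\mathbf R)^{1/2}=\sum_{k\ge1}c_k(\I-\mathbf R^k)$, where $0<c_k=O(k^{-3/2})$. Then $-\B$ is a generator, the numerical range of $\B$ lies in $\Sigma_{\pi/4}$ \cite{Kt}, and all nonzero eigenvalues of $\B$ equal $1$. The test function $x_1+\cdots+x_n$ gives $\gamma_S\le\sum_kc_k\min\{k/n,1\}=O(n^{-1/2})$.
\end{remark}

\begin{remark}
We take the model and the polynomials from \cite{Fi}, but we use none of its theorems. The assertion there that every state is transient when $m>1$ needs a restriction: if $\lambda<m\mu$, the system $M/M(m,m)/1$ is positive recurrent, by Foster's criterion applied to the queue length.
\end{remark}

Section \ref{prelim} contains the core of the argument. Call a set of states a \emph{trap} if the chain killed outside it decays slowly. We remove traps level by level and follow the trace of the semigroup. Positivity forces the trace to drop at each level. On the other hand, if the generator had few small eigenvalues, a potential-theoretic estimate would keep these traces close to a common value. A selection argument in the style of Wiman and Valiron (see \cite{Ha}) finds a time at which the two facts are incompatible. The theorems and the corollary are deduced in Section \ref{proofs}.

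\section{Preliminary results}\label{prelim}

Put $L=m+1$, $K=9L^2$ and $\Omega=\mathbb C\setminus\Sigma_{\theta_1}$. The letters $c$ and $C$, with or without indices, denote positive constants that depend only on $m$, unless we say otherwise.

\subsection{Matrices with short cycles and their properties}

Let $\M$ be the class of real matrices $\B$, indexed by a finite set $D$, whose off-diagonal entries are nonpositive and whose graph has no cycle longer than $L$. The graph has an edge from $x$ to $y\ne x$ when $\B_{xy}<0$. We write $\B_H$ for the principal submatrix on $H\subset D$, $\Delta_\B(z)=\det(\B-z)$, and $\alpha(\B)$ for the least real part of an eigenvalue. For the empty matrix $\alpha=+\infty$.

We use the following facts from Perron--Frobenius theory. The number $\alpha(\B)$ is an eigenvalue with a nonnegative eigenvector. The entries of $e^{-tB}$, with $B=\B$, and those of $(\B-x)^{-1}$ for $x<\alpha(\B)$, are nonnegative. Removing indices or adding a nonnegative diagonal matrix decreases these entries and increases $\alpha$. Eigenvalues and diagonal entries of the resolvent can be computed separately on the strongly connected components.

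Given positive weights $\bpi$ on $D$, we call $\B$ \emph{balanced} if, in $\ell^2(\bpi)$,
\begin{equation}\label{balanced}
\langle\B f,g\rangle=\sum_{\sigma}\omega_\sigma\sum_{x\in\sigma}\bigl(f(x)-f(x^+)\bigr)\overline{g(x)}+\sum_xv_xf(x)\overline{g(x)},\qquad \omega_\sigma,v_x\ge0.
\end{equation}
Here $\sigma$ runs over finitely many cycles of length at most $L$ in some set containing $D$, $x^+$ is the successor of $x$ in $\sigma$, and functions are extended by zero. In this case
\begin{equation}\label{dirichlet}
\E(f):=\re\langle\B f,f\rangle=\frac12\sum_\sigma\omega_\sigma\sum_{x\in\sigma}|f(x)-f(x^+)|^2+\sum_xv_x|f(x)|^2 .
\end{equation}

A stationary flow on a finite graph is a sum of flows along cycles, so the matrices of Theorem \ref{general} are balanced. Now let $\B\in\M$ be irreducible, with positive right and left Perron vectors $\phi$ and $\psi$. Conjugation by $\operatorname{diag}\phi$ turns $\alpha(\B)-\B$ into a conservative generator with stationary law proportional to $\phi\psi$. After this conjugation, $\B-x$ is balanced for every $x\le\alpha(\B)$. We call this \emph{passing to the Perron gauge}. It changes neither principal minors nor diagonal entries of resolvents.

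The first assertion of the next lemma is well known (compare \cite{KS,Mt}). The second uses the test function of M.~Donsker and S.~Varadhan \cite{DV}.

\begin{lemma}\label{sector}
Let $\B\in\M$ be balanced. Then $\langle\B f,f\rangle\in\Sigma_\theta$ for every $f$. If $f$ vanishes outside $H$, then
\begin{equation}\label{dv}
\alpha(\B_H)\|f\|^2\le K\E(f).
\end{equation}
\end{lemma}

\begin{proof}
A cycle of length $l$ contributes to \eqref{balanced} the form of a normal matrix with eigenvalues $1-e^{2\pi ik/l}\in\Sigma_\theta$. This gives the first assertion.

Since $\E(|f|)\le\E(f)$, we may assume $f\ge0$. Take $a<\alpha(\B_H)$ and $\phi=(\B_H-a)^{-1}\mathbf 1$. Then $\phi>0$ and $\B_H\phi\ge a\phi$ on $H$. Testing against $f^2/\phi$ gives
\[
a\|f\|^2\le\sum_\sigma\omega_\sigma s_\sigma+\sum_xv_xf(x)^2,\qquad s_\sigma=\sum_{x\in\sigma\cap H}f(x)^2\Bigl(1-\frac{\phi(x^+)}{\phi(x)}\Bigr).
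\]
Let $p$ and $q$ be the maximum and the minimum of $f$ on $\sigma$. If $q\le p/2$, then $s_\sigma\le Lp^2\le4L(p-q)^2$. Otherwise $\sigma\subset H$. Let $g$ be the geometric mean of $f^2$ on $\sigma$. The inequality of the means gives both $s_\sigma\le\sum_\sigma(f^2-g)$ and $\sum_\sigma(1-g/f^2)\le0$, the sums being over $x\in\sigma$. Hence
\[
s_\sigma\le\sum_{x\in\sigma}\frac{(f(x)^2-g)^2}{f(x)^2}\le L\frac{(p^2-q^2)^2}{q^2}\le9L(p-q)^2 .
\]
Finally $(p-q)^2\le\frac L2\sum_{x\in\sigma}(f(x)-f(x^+))^2$. Let $a$ increase to $\alpha(\B_H)$.
\end{proof}

Applying the lemma to each component in its Perron gauge, we see that the spectrum of any $\B\in\M$ lies in $\alpha(\B)+\Sigma_\theta$.

\begin{lemma}\label{rank}
Let $\B\in\M$ and $x\le\alpha(\B)$.
\begin{enumerate}
\item If $\V\ge0$ is diagonal with at most $n$ nonzero entries, then $|\Delta_{\B-\V}(z)|\le C^n|\Delta_{\B+\V}(z)|$ for $z\in x+\Omega$. If the only nonzero entry is $\V_{yy}=v$, then also $v\,|((\B+\V-z)^{-1})_{yy}|\le C$ there.
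\item For $F\subset D$ and $t>0$ we have $|\Tr e^{-t\B}-\Tr e^{-t\B_{D\setminus F}}|\le C|F|e^{-tx}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $x=0$ and that $\B$ is irreducible and in its Perron gauge.

(1) Let $z\in\Omega$, $f=(\B+\V-z)^{-1}\V^{1/2}g$ and $a=\langle(\B+\V)f,f\rangle\in\Sigma_\theta$. The angle between $a$ and $z$ is at least $\theta_1-\theta$, so
\[
\sin(\theta_1-\theta)\|\V^{1/2}f\|^2\le\sin(\theta_1-\theta)|a|\le\bigl|a-z\|f\|^2\bigr|=|\langle g,\V^{1/2}f\rangle|.
\]
Thus $\mathbf X=\V^{1/2}(\B+\V-z)^{-1}\V^{1/2}$ has norm at most $C$ and rank at most $n$. Both claims follow, because $\Delta_{\B-\V}/\Delta_{\B+\V}=\det(\I-2\mathbf X)$.

(2) It suffices to remove one point $y$. For $z\in\Omega$ put $f=(\B-z)^{-1}\mathbf 1_y$ and $G(z)=f(y)=\Delta_{\B_{D\setminus y}}(z)/\Delta_\B(z)$. Then
$z\|f\|^2=\langle\B f,f\rangle-\pi_y\overline{G(z)}$.
Since $z\notin\Sigma_\theta$, the function $G$ omits $(-\infty,0]$. So $\log G$ is holomorphic in $\Omega$ with bounded imaginary part, and $|G'/G|\le C/\dist(z,\partial\Omega)$. Up to sign, the difference of the traces is $\frac1{2\pi i}\int e^{-tz}G'(z)G(z)^{-1}dz$ over the boundary of $-1/t+\Sigma_{\theta_1}$. On that contour $|G'/G|\le Ct$ and $\int|e^{-tz}|\,|dz|\le C/t$.
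\end{proof}

The next lemma replaces the removal of a set by killing of moderate strength.

\begin{lemma}\label{soft}
Let $\B\in\M$ and $d>0$. Suppose that $\alpha(\B)\ge x$ and $\alpha(\B_{D\setminus F})\ge x+d$. Let $\V$ be diagonal and supported on $F$, with $\V_{yy}=1/((\B-x+d)^{-1})_{yy}$ for $y\in F$. Then $\alpha(\B+\V)\ge x+d/(4K)$.
\end{lemma}

\begin{proof}
Again let $x=0$, and let $\B$ be irreducible and in its Perron gauge. For $y\in F$ the function $h_y=\V_{yy}(\B+d)^{-1}\mathbf 1_y\ge0$ satisfies $h_y(y)=1$ and $\E(h_y)+d\|h_y\|^2=\pi_y\V_{yy}$. Let $f\ge0$ be a Perron vector of $\B+\V$, and put $h=\max_{y\in F}f(y)h_y$ (zero if $F$ is empty). From \eqref{dirichlet} and $(\max a_y-\max b_y)^2\le\sum(a_y-b_y)^2$ we get
\[
\E(h)+d\|h\|^2\le\langle\V f,f\rangle .
\]
The function $g=(f-h)_+$ vanishes on $F$, and $\E(g)\le2\E(f)+2\E(h)$. Since $f\le g+h$, \eqref{dv} yields
\[
\|f\|^2\le\frac{2K}d\E(g)+2\|h\|^2\le\frac{4K}d\bigl(\E(f)+\langle\V f,f\rangle\bigr)=\frac{4K}{d}\,\alpha(\B+\V)\|f\|^2 .\qedhere
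\]
\end{proof}

\subsection{On traps}

By the Feynman--Kac formula, $\Tr e^{-t\B}$ is the total mass of a positive measure on closed paths $(X_s)_{0\le s\le t}$ in $D$. For diagonal $\V$ and $H\subset D$, the trace of $e^{-t(\B+\V)_H}$ is the integral of $\exp(-\int_0^t\V_{X_sX_s}ds)$ over the paths that stay in $H$. In particular, $\Tr e^{-t\B}-\Tr e^{-t\B_{D\setminus F}}$ is the mass of the paths that visit $F$.

In a trace, the complex eigenvalues could nearly cancel the Perron root at some times. We have to exclude this at every time, and not only on average.

\begin{lemma}\label{positive}
For each $\delta>0$ there is $c(m,\delta)>0$ with the following property. If $\B\in\M$, $y\in D$, $t>0$ and $\alpha(\B_{D\setminus y})\ge\alpha(\B)+\delta/t$, then
\[
\Tr e^{-t\B}-\Tr e^{-t\B_{D\setminus y}}\ge c(m,\delta)\,e^{-t\alpha(\B)} .
\]
\end{lemma}

\begin{proof}
The hypothesis shows that $\alpha(\B)$ is attained on the component of $y$, and the other components cancel on the left. So we may assume that $\B$ is irreducible, $t=1$, $\alpha(\B)=0$, and $-\B$ is a conservative generator with stationary law $\bpi$. Let $\mathbf E$ be the coordinate projection at $y$, and put
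\[
s=\frac\delta{3K},\qquad\G=(\B+s)^{-1},\qquad v=\frac1{\G_{yy}},\qquad w(\tau)=v\bigl(e^{-\tau(\B+v\mathbf E)}\bigr)_{yy}.
\]
The function $\Phi(u)=\Tr e^{-\B-u\mathbf E}$ is the integral of $e^{-ul}$ over closed paths, where $l$ is the time spent at $y$. Since $(vl)^2e^{-vl}\le1$, Duhamel's formula gives
\begin{equation}\label{conv}
\Tr e^{-\B}-\Tr e^{-\B_{D\setminus y}}\ge v^2\Phi''(v)=\int_0^1w(\tau)w(1-\tau)\,d\tau .
\end{equation}
Write $w(\tau)$ as a Cauchy integral over the boundary of $-1/|\tau|+\Sigma_{\theta_1}$. Lemma \ref{rank}(1) then shows that
\begin{equation}\label{wbound}
|w(\tau)|\le C/|\tau|\qquad\text{for }|\arg\tau|<\pi/(4L).
\end{equation}

Next we bound $w$ from below on average. Let $h(x)=\G_{xy}/\G_{yy}$ and $h^*(x)=\pi_y\G_{yx}/(\pi_x\G_{yy})$. These are the Laplace transforms at $s$ of the hitting time of $y$ for the chain and for its reversal, so they take values in $[0,1]$. The function $1-h$ vanishes at $y$, and $(\B+s)(1-h)=s$ elsewhere. By \eqref{dv},
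\[
4s\|1-h\|^2\le\E(1-h)+s\|1-h\|^2=s\langle1,1-h\rangle\le s\|1-h\| .
\]
Thus $\|1-h\|\le1/4$. The same argument with $\B^*$ gives $\|1-h^*\|\le1/4$, so $\langle h,h^*\rangle\ge1/2$. Also $\G_{yy}\ge\sum_x\pi_x\G_{xy}=\pi_y/s$. Row $y$ and column $y$ of $(\B+v\mathbf E+s)^{-1}$ are half those of $\G$. Therefore
\begin{equation}\label{wmass}
\int_0^\infty\tau e^{-s\tau}w(\tau)\,d\tau=\frac v4(\G^2)_{yy}=\frac{\G_{yy}}{4\pi_y}\langle h,h^*\rangle\ge\frac1{8s}.
\end{equation}

Consider all holomorphic functions in the sector of \eqref{wbound} that obey that bound, are nonnegative on $(0,\infty)$, and satisfy the lower bound in \eqref{wmass}. By Montel's theorem and dominated convergence they form a compact family, which depends only on $m$ and $\delta$. Its members have isolated zeros. So the continuous functional $\int_{1/4}^{3/4}w(\tau)w(1-\tau)\,d\tau$ has a positive minimum on the family, and \eqref{conv} finishes the proof.
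\end{proof}

We also need to meet all traps with few points. This is a packing and covering statement of the kind known for digraphs of bounded directed tree-width \cite{JRST,Ki}. We give a direct proof.

\begin{lemma}\label{cover}
Let $\B\in\M$. If $D$ does not contain $k$ disjoint sets $H$ with $\alpha(\B_H)<\rho$, then there is $F\subset D$ with $|F|\le L(k-1)$ and $\alpha(\B_{D\setminus F})\ge\rho$.
\end{lemma}

\begin{proof}
It suffices to show that any family of strongly connected sets without $k$ disjoint members is met by a set of at most $L(k-1)$ points. We use induction on $k$, the case of an empty family being trivial.

Run a depth-first search on the graph of $\B$. Call the first discovered vertex of a member $H$ its root. Then $H$ lies in the subtree of its root. Choose a member $H_0$ whose root $v$ is finished first, and let $F_0$ consist of $v$ and its ancestors at tree distance at most $L-1$.

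Suppose that a member $H$ meets $H_0$ at $u$ and does not contain $v$. Its root is comparable with $v$ in the tree and is not finished earlier, so it is a proper ancestor of $v$. Follow a path in $H$ from $u$ to this root, and stop at the first proper ancestor $u'$ of $v$. Prefix the tree path from $v$ to $u$ and erase loops. Together with the tree path from $u'$ to $v$ this gives a cycle, so $u'\in F_0$. Hence the members that miss $F_0$ are disjoint from $H_0$, and the induction hypothesis applies to them.
\end{proof}

\subsection{Traces and eigenvalues}

In this subsection $\B\in\M$ is balanced. Let $\nu(\rho)$ be the largest number of disjoint sets $H\subset D$ with $\alpha(\B_H)\le\rho$. Fix $R>\alpha(\B)$, put $\Lambda=4L$, and define the levels
\[
\rho_j=\min\bigl\{R,\ \inf\{\rho:\nu(\rho)\ge\Lambda^j\}\bigr\},\qquad j\in\mathbb Z_+ .
\]
They are nondecreasing, $\rho_0=\alpha(\B)\ge0$, and $\rho_j=R$ for large $j$. Taking unions of the sets given by Lemma \ref{cover}, we obtain $F_0\subset F_1\subset\cdots$ with
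\[
|F_j|\le2L\Lambda^j,\qquad\alpha(\B_{D\setminus F_j})\ge\rho_j .
\]
For $t>0$ put $T_j=\Tr\exp(-t\B_{D\setminus F_j})$. This sequence is nonincreasing. We call an index $j$ \emph{wide} if $t(\rho_{j+1}-\rho_j)\ge1$.

\begin{proposition}\label{drop}
If $j\ge1$ is wide, then $T_{j-1}-T_{j+1}\ge c_1\Lambda^je^{-t\rho_j}$.
\end{proposition}

\begin{proof}
Since $\rho_j<R$, there are $\Lambda^j$ disjoint sets $H$ with $\alpha(\B_H)\le\rho_j$. At most half of them meet $F_{j-1}$, and at most a quarter contain more than $M=8L\Lambda$ points of $F_{j+1}$. Take one of the remaining sets and remove its points of $F_{j+1}$ one at a time. The quantity $\min\{\alpha,\rho_j+1/t\}$ rises by at least $1/t$ in at most $M$ steps. So there are $H'\subset H$ and $y\in H'\cap F_{j+1}$ with
\[
\alpha(\B_{H'})\le\rho_j+1/t,\qquad\alpha(\B_{H'\setminus y})\ge\alpha(\B_{H'})+1/(Mt).
\]
By Lemma \ref{positive}, the closed paths in $H'$ that visit $y$ have mass at least $ce^{-t\rho_j}$. They avoid $F_{j-1}$ and visit $F_{j+1}$. Different sets $H$ give disjoint sets of paths.
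\end{proof}

Let $C_0=1/\sin(\theta_1-\theta)$. Every eigenvalue $\xi$ of $\B$ with $|\xi|>C_0R$ lies in $x+\Sigma_{\theta_1}$ for all $x\in[0,R]$. Put
\[
N=N(\B,C_0R),\qquad\Theta=\sum_{|\xi|>C_0R}e^{-t\xi}\in\mathbb R .
\]

\begin{proposition}\label{close}
There is $\kappa=\kappa(m)>0$ such that, for all $a\in\mathbb Z_+$ and $t>0$,
\[
|T_a-\Theta|\le Ce^{-t\rho_a}\Bigl(N+\sum_{i=0}^a\Lambda^i\bigl(1+t(\rho_a-\rho_i)\bigr)^\kappa\Bigr).
\]
\end{proposition}

\begin{proof}
We use the weak Harnack inequality. If $Y_1,Y_2\subset\Omega$ are compact and $Y_1$ has interior points, then
\begin{equation}\label{harnack}
\int_{Y_2}U\le C(Y_1,Y_2)\int_{Y_1}U
\end{equation}
for every nonnegative superharmonic $U$ on $\Omega$, the integrals being taken with respect to area. It follows from the super-mean-value property along chains of disks. The constant does not change when the configuration is translated or dilated.

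\emph{Step 1: raising the Perron root.} Put $b=1-1/(8K)$, $d_k=b^k(\rho_a-\rho_0)$ and $x_k=\rho_a-d_k$. Let $k^*$ be the first $k\geq0$ with $d_k\le1/t$. For $k<k^*$ let $i(k)$ be the first $i$ with $\rho_i\ge\rho_a-d_k/2$. Then $1\le i(k)\le a$, and $i(k)$ is nondecreasing.

We construct diagonal matrices $\V_k\ge0$ with $\alpha(\B+\V_k)\ge x_k$, starting from $\V_0=0$. Given $\V_k$, apply Lemma \ref{soft} to $\B+\V_k$ with $x=x_k$, $d=d_k/2$ and $F=F_{i(k)}$. Call the resulting matrix $\V'$, and put $\V_{k+1}=\V_k+\V'$. Then $\alpha(\B+\V_{k+1})\ge x_k+d_k/(8K)=x_{k+1}$, and $\V_{k+1}$ is supported on $F_{i(k)}$. Write $n_0=0$ and $n_{k+1}=|F_{i(k)}|$.

\emph{Step 2: comparing determinants.} By Lemma \ref{rank}(1), applied to $\B+\V_k$ and $\V_k$, there is $C_1$ such that
\[
U_k=\log|\Delta_{\B+2\V_k}|-\log|\Delta_\B|+C_1n_k
\]
is nonnegative on $x_k+\Omega$. It is superharmonic there, because $\Delta_{\B+2\V_k}$ has no zeros in that set. Let $I_k$ be the mean of $U_k$ over the disk $\mathbb D_k$ with center $x_k-2d_k$ and radius $d_k$. Since $U_0=0$, we have $I_0=0$.

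Pass from $\B+2\V_k$ to $\B+2\V_{k+1}$ one diagonal entry at a time. Each change multiplies the determinant by $1+2\V'_{yy}((\B'-z)^{-1})_{yy}$, where $\B'-(\B+\V_k)$ is diagonal and nonnegative. For $z\in\mathbb D_k$ we have $\re z\le x_k-d_k$, so
\[
|((\B'-z)^{-1})_{yy}|\le((\B'-\re z)^{-1})_{yy}\le((\B+\V_k-x_k+d_k/2)^{-1})_{yy}=1/\V'_{yy}.
\]
Hence $U_{k+1}\le U_k+Cn_{k+1}$ on $\mathbb D_k$. Up to translation and dilation, the position of $\mathbb D_k$ and $\mathbb D_{k+1}$ in $x_{k+1}+\Omega$ depends only on $m$. So \eqref{harnack} gives $I_{k+1}\le C_2(I_k+n_{k+1})$, with $C_2\ge2$.

Define $\kappa$ by $b^{-\kappa}=C_2$. For $k<k^*$ we have $C_2^{k^*-1-k}=(d_k/d_{k^*-1})^\kappa\le(td_k)^\kappa$. If $i(k)=i$, then $d_k<2(\rho_a-\rho_{i-1})$. Summing a geometric series for each value of $i$, we obtain
\begin{equation}\label{Ibound}
I:=I_{k^*}\le C\sum_{k<k^*}(td_k)^\kappa\Lambda^{i(k)}\le C\sum_{i=0}^{a}\Lambda^i\bigl(t(\rho_a-\rho_i)\bigr)^\kappa .
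\end{equation}

\emph{Step 3: from determinants to traces.} Write $\V=\V_{k^*}$, $x=x_{k^*}$ and $U(\zeta)=U_{k^*}(x+\zeta/t)$. Then $0\le x\le R$ and $0\le t(\rho_a-x)\le1$. Fix $\theta_1<\theta_2<\theta_3<\pi/2$ and put $Y=\{1\le|\zeta|\le2,\ |\arg\zeta|\ge\theta_2\}$. We claim that
\begin{equation}\label{annuli}
\int_{2^pY}U\le C^{p+1}I,\qquad p\in\mathbb Z_+ .
\end{equation}
If $k^*=0$, then $U=0$. Otherwise $b<td_{k^*}\le1$, so in the variable $\zeta$ the disk $\mathbb D_{k^*}$ has radius at most $1$ and contains $\{|\zeta+2|\le1/2\}$. The case $p=0$ follows from \eqref{harnack}. The other cases follow by applying \eqref{harnack} to the dilates of the pair $Y,2Y$.

Choose a smooth function $0\le\chi\le1$, with bounded first and second derivatives, which equals $1$ on $\{|\zeta|\le1\}\cup\Sigma_{\theta_2}$ and vanishes outside $\{|\zeta|\le2\}\cup\Sigma_{\theta_3}$. The function $g(\zeta)=\chi(\zeta)e^{-\zeta}$ and its derivatives up to order two are $O(e^{-c|\zeta|})$. Its Laplacian $\nabla^2g$ is supported in $\bigcup_p2^pY$ and has integral zero. By Green's formula and \eqref{annuli},
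\[
\Bigl|\sum_{\xi'}g(t(\xi'-x))-\sum_\xi g(t(\xi-x))\Bigr|=\frac1{2\pi}\Bigl|\int U\,\nabla^2g\Bigr|\le CI,
\]
where $\xi'$ and $\xi$ run over the eigenvalues of $\B+2\V$ and $\B$.

All the $\xi'$ lie in $x+\Sigma_\theta$, so the first sum is $e^{tx}\Tr e^{-t(\B+2\V)}$. Since $\V$ is supported on $F_a$, Lemma \ref{rank}(2) shows that it differs from $e^{tx}T_a$ by at most $C\Lambda^a$. By the choice of $C_0$, the second sum differs from $e^{tx}\Theta$ by at most $CN$. Now use \eqref{Ibound}.
\end{proof}

It remains to choose $t$. Nothing is known about the growth of $\nu$, so we select a level near which the sequence $\rho_j$ is controlled from one side.

\begin{proposition}\label{key}
If $\B\in\M$ is balanced, then $\nu(r)\le C\,N(\B,2C_0r)$ for all $r>0$.
\end{proposition}

\begin{proof}
Assume that $\nu(r)\ge1$ and take $R=2r$. Then $N\ge1$, because $\alpha(\B)\in[0,r]$ is an eigenvalue. Let $\ell\ge2$ be an integer with $\ell^2\ge\kappa$, to be fixed in terms of $m$, and put $\eta=\ell^{-2}$. Until $\ell$ is fixed, no constant depends on it.

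Let $J$ maximize $(R-\rho_j)e^{\eta j}$ over $j\in\mathbb Z_+$. For $j_0=\lfloor\log_\Lambda\nu(r)\rfloor$ we have $\rho_{j_0}\le r$. Hence $\rho_J<R$ and $2re^{\eta J}\ge re^{\eta j_0}$, so $J\ge j_0-\ell^2$. It is therefore enough to prove that $N>\Lambda^{J-\ell-1}$. Suppose the contrary. Then $J\ge\ell+1$. Put
\[
t=\frac{\log\Lambda}{\eta(R-\rho_J)},\qquad w_j=\Lambda^{j-J}e^{-t(\rho_j-\rho_J)},\qquad\tau_j=\frac{T_j-\Theta}{\Lambda^Je^{-t\rho_J}} .
\]

Let $i=j-J$. Maximality gives $\rho_j-\rho_J\ge(R-\rho_J)(1-e^{-\eta i})$, so
\begin{equation}\label{peak}
\log w_j\le\frac{e^{-\eta i}-1+\eta i}{\eta}\log\Lambda\le\eta i^2e^{\eta|i|}\log\Lambda .
\end{equation}
In particular $w_j\le W:=\Lambda^{12}$ when $|j-J|\le2\ell$. If $|a-J|\le\ell+1$ and $0\le h\le a$, then \eqref{peak} also gives
\[
t(\rho_a-\rho_{a-h})=h\log\Lambda+\log w_{a-h}-\log w_a\le C(1+h)^2e^{\eta h}(1+|\log w_a|).
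\]
We insert this in Proposition \ref{close}. The resulting series in $h$ converges, since $\eta\kappa\le1$ and $\Lambda>e$. Moreover $N\le\Lambda^a$. We obtain
\begin{equation}\label{up}
|\tau_a|\le\psi(w_a)\quad\text{for }|a-J|\le\ell+1,\qquad\text{where }\psi(w)=Cw(1+|\log w|)^\kappa .
\end{equation}
On the other hand $\tau_j$ is nonincreasing, and by Proposition \ref{drop}
\begin{equation}\label{down}
\tau_{j-1}-\tau_{j+1}\ge c_1w_j\qquad\text{for wide }j\ge1 .
\end{equation}

If $j$ is not wide, then $w_{j+1}>\Lambda w_j/e>2w_j$. For $\delta\in(0,1]$ let $p(\delta)$ be the least integer with $2^{p(\delta)}\delta>W$. Suppose that $\ell\ge p(\delta)$, $|j-J|\le\ell$ and $w_j\ge\delta$. The bound $w\le W$ then shows that the first wide index $j'\ge j$ satisfies $j'<j+p(\delta)$, and we have $w_{j'}\ge\delta$.

Fix $\delta\in(0,1)$ such that $\psi<c_1/2$ on $(0,\delta]$, and take $\ell\ge p(\delta)$. Since $w_J=1$, there is a wide $J'\in[J,J+p(1))$ with $w_{J'}\ge1$. By \eqref{down}, either $\tau_{J'-1}\ge c_1/2$ or $\tau_{J'+1}\le-c_1/2$. By monotonicity, $|\tau_a|\ge c_1/2$ for all $a<J'$ or for all $a>J'$. By \eqref{up}, the interval $[J-\ell,J+\ell]$ then contains $\ell-p(1)$ consecutive indices with $w_a>\delta$. Every block of $p(\delta)$ of these contains a wide index. Summing \eqref{down} over them gives
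\[
c_1\delta\Bigl(\frac{\ell-p(1)}{p(\delta)}-1\Bigr)\le2(\tau_{J-\ell-1}-\tau_{J+\ell+1})\le4\sup_{(0,W]}\psi .
\]
This is false once $\ell$ is large enough in terms of $m$.
\end{proof}

\section{Proofs of Theorems \ref{formula}, \ref{main} and \ref{general}}\label{proofs}

\subsection{Proof of Theorem \ref{general}}

We prove \eqref{geneq} for every balanced $\B\in\M$.

The upper bound is Ky Fan's argument. Let $k=N(\B,r)$, and consider the invariant subspace of these $k$ eigenvalues. The compression of $\Sy$ to it has trace at most $kr$. That trace is at least the sum of the $k$ smallest eigenvalues of $\Sy\ge0$, hence at least $(k-N(\Sy,Cr))Cr$. Thus $(1-1/C)k\le N(\Sy,Cr)$.

For the lower bound, Lemma \ref{cover} gives $F$ with $|F|\le L\nu(2Kr)$ and $\alpha(\B_{D\setminus F})\ge2Kr$. By \eqref{dv}, $\E(f)\ge2r\|f\|^2$ whenever $f$ vanishes on $F$. So $N(\Sy,r)\le|F|$, and Proposition \ref{key} gives a constant $C_3\ge1$ such that
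\begin{equation}\label{coarse}
N(\Sy,r)\le C_3N(\B,C_3r),\qquad r>0 .
\end{equation}

We now improve the factor in front. Let $k=N(\Sy,r)$ and $R=Mr$, with $M\ge4$ to be chosen. We show that $N(\B,C_3R)\ge(1-\varepsilon)k$. We may assume that $N(\B,C_3R)<k$. Then $n:=N(\Sy,R)\le C_3k$ by \eqref{coarse}. Let $\mathbf E$ be the spectral projection of $\Sy$ for $[0,R]$, and let $\B'=\B+R\mathbf E$, so that $\re\B'\ge R$. The function
\[
\Psi(z)=\frac{\Delta_\B(z)}{\Delta_{\B'}(z)}=\det\bigl(\I-R\mathbf E(\B'-z)^{-1}\mathbf E\bigr)
\]
is holomorphic and bounded by $3^n$ on $|z|\le R/2$. For $x>0$,
\[
1/\Psi(-x)=\det\bigl(\I+R\mathbf E(\B+x)^{-1}\mathbf E\bigr),
\]
so $|\Psi(-R/4)|\ge5^{-n}$.

By Lemma \ref{sector} we can write $\B+r=(\Sy+r)^{1/2}(\I+i\mathbf H)(\Sy+r)^{1/2}$, where $\mathbf H$ is self-adjoint and $\|\mathbf H\|\le\tan\theta$. Hence $\re(\B+r)^{-1}\ge\cos^2\theta\,(\Sy+r)^{-1}$. A factorization of the same kind shows that $|\det\mathbf X|\ge\det\re\mathbf X$ whenever $\re\mathbf X>0$. Therefore
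\[
|\Psi(-r)|\le\Bigl(\frac2{M\cos^2\theta}\Bigr)^k .
\]

Let $j$ be the number of zeros of $\Psi$ in $|z|<R/2$, and let $\Psi_0$ be $\Psi$ divided by their Blaschke product for that disk. The function $n\log3-\log|\Psi_0|$ is nonnegative and harmonic, and it is at most $n\log15$ at $-R/4$. By Harnack's inequality $|\Psi_0(-r)|\ge e^{-Cn}$. The zeros have nonnegative real part, so each Blaschke factor has modulus at least $1/M$ at $-r$. Consequently $M^{-j}e^{-Ck}\le(C/M)^k$, and
\[
N(\B,C_3R)\ge j\ge k\,(1-C/\log M).
\]
It remains to choose $M$ large in terms of $m$ and $\varepsilon$.\qed

\subsection{Proofs of Theorem \ref{formula} and Theorem \ref{main}}\label{pmain}

We first check that $\bpi$ exists. For $n\ge m$ the queue on $\{0,\ldots,n\}$, with arrivals at $n$ suppressed, is irreducible. Normalize its stationary measure by $\pi_0=1$. The inequalities $\pi_ia_{i,j}\le\pi_j|a_{j,j}|$, $i\neq j$, keep each coordinate between two positive constants as $n\to\infty$. A subsequential limit solves $\bpi\A=0$.

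For any positive solution, summing the first $k+1$ equations gives
\begin{equation}\label{cut}
\pi_k\lambda_k=\sum_{j\le k<i}\pi_ia_{i,j}.
\end{equation}
Upward jumps have size one, so the cycles of the queue have the form $(j,j+1,\ldots,i)$ with $i-j\le m$. By \eqref{cut}, the flow $\pi_xa_{x,y}$ is the sum of these cycles with weights $\pi_ia_{i,j}$. Thus $-\A_n$ belongs to $\M$ and is balanced. From \eqref{dirichlet}, \eqref{cut} and the Cauchy--Schwarz inequality we get, for finitely supported $f$,
\begin{equation}\label{forms}
\tfrac12\widetilde\E(f)\le\E(f)\le\tfrac L2\widetilde\E(f).
\end{equation}

\begin{proof}[Proof of Theorem \ref{formula}]
By Lemma \ref{sector}, the norm of $\G_n(z)=(z-\A_n)^{-1}$ is at most $1/\dist(z,-\Sigma_\theta)$. For $z>0$ its entries increase to the Laplace transforms $G_{i,j}(z)$ of $P_{i,j}$. By Vitali's theorem they converge locally uniformly outside $-\Sigma_\theta$. Cauchy's formula for $e^{t\A_n}$ and dominated convergence give
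\[
P_{i,j}(t)=\frac1{2\pi i}\int_\Gamma e^{zt}G_{i,j}(z)\,dz .
\]
The identities $(z-\A)\G=\G(z-\A)=\I$ hold for $\G=[G_{i,j}]$, since they involve only finite sums. Comparing them with \eqref{rec}, we find by induction that $G_{n,k}-Q_nG_{0,k}$ and $G_{0,k}-\sum_jq_{j,k}f_j$ are polynomials. Hence
\begin{equation}\label{poly}
G_{n,k}-Q_n\sum_jq_{j,k}f_j\quad\text{is a polynomial.}
\end{equation}
The integral over $\Gamma$ of a polynomial times $e^{zt}$ vanishes.
\end{proof}

To pass to the infinite queue, let $\beta_l$ be the infimum of $\widetilde\E(f)/\|f\|^2$ over nonzero $f$ with finite support in $[l,\infty)$, and put $\beta=\lim_l\beta_l\in[0,\infty]$.

\begin{lemma}\label{limit}
In the half-plane $\re z>-\beta/2$ the functions $f_j$ are meromorphic, and the zeros of $Q_n$ converge locally, with multiplicities, to a discrete multiset $\mathcal Z$. Its points are the poles of $(f_0,\ldots,f_{m-1})$. If the queue is positive recurrent, $0$ has multiplicity at most one in $\mathcal Z$.
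\end{lemma}

\begin{proof}
There is nothing to prove if $\beta=0$. Let $0<R<\beta/2$. Choose $l\ge m$ and $\eta>0$ with $(1-\eta)\beta_l>2R$, and put $F=\{0,\ldots,l-1\}$. Split a finitely supported $f$ as $f'+f''$, where $f'=\mathbf 1_Ff$. Then $\widetilde\E(f)\ge(1-\eta)\widetilde\E(f'')-\eta^{-1}\widetilde\E(f')$. By \eqref{forms}, there is $v>0$ such that $\E(f)+v\|\mathbf 1_Ff\|^2\ge R\|f\|^2$ for all such $f$.

The resolvents $(z-\A_n+v\mathbf 1_F)^{-1}$ are therefore locally bounded in $\re z>-R$, uniformly in $n$. Their entries converge monotonically for $z>0$, hence locally uniformly in that half-plane. So the $l\times l$ matrices
\[
\mathbf X_n(z)=\I-v\bigl((z-\A_n+v\mathbf 1_F)^{-1}\bigr)_F
\]
converge to a holomorphic limit $\mathbf X$. We have
\[
\det\mathbf X_n=\frac{\det(z-\A_n)}{\det(z-\A_n+v\mathbf 1_F)},\qquad\mathbf X_n^{-1}=\I+v(\G_n)_F .
\]
Thus $\mathbf X^{-1}=\I+v\G_F$ for $\re z>0$, and this continues $\G_F$ meromorphically. By Hurwitz's theorem the zeros of $Q_n$ converge to those of $\det\mathbf X$. These are the poles of $\G_F$, which by \eqref{poly} are the poles of $(f_0,\ldots,f_{m-1})$.

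In the positive recurrent case $zG_{i,j}(z)$ tends to the stationary probability of $j$ as $z\downarrow0$. So $\G_F$ has a simple pole at $0$ with a residue of rank one, and $\det\mathbf X^{-1}$ has at most a simple pole there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply \eqref{geneq} to the balanced matrix $\B=-\A_n$. By \eqref{forms} and the min-max principle we obtain \eqref{maineq}.

If the companion has discrete spectrum, its form domain is compactly embedded in $\ell^2(\bpi)$, so $\beta=\infty$. Lemma \ref{limit} then applies in the whole plane. For each $k$, the $k$th eigenvalue of $-\widetilde\A_n$ decreases to the $k$th eigenvalue of the companion, because the finitely supported sequences are a form core. Hence \eqref{maineq} passes to the limit, with $2C$ in place of $C$.
\end{proof}

\subsection{Proof of Corollary \ref{gap}}

(1) The bounds $\gamma\ge\gamma_S$ and $\|e^{t\A'}-\Pi\|\le e^{-\gamma_St}$ are the classical consequences of the Poincar\'e inequality. Since $N(\Sy,\gamma_S)\ge2$, Theorem \ref{general} with $\varepsilon=1/4$ gives $N(-\A',C\gamma_S)\ge2$. The eigenvalue $0$ is simple, so $\gamma\le C\gamma_S$.

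(2) Let $f$ be real and finitely supported, and put $u(t)=e^{t\A_n}f$. By \eqref{forms},
\[
\frac d{dt}\|u\|^2=-2\E(u)\le-\widetilde\gamma\bigl(\|u\|^2-\langle u,1\rangle^2\bigr).
\]
Integrate and let $n\to\infty$. Then $u(t)\to\PP(t)f$ in $\ell^2(\bpi)$ and $\langle u(t),1\rangle\to\langle f,1\rangle$. We obtain $\Var\PP(t)f\le e^{-\widetilde\gamma t}\Var f$, so $\gamma\ge\widetilde\gamma/2$.

For the converse take $r>\widetilde\gamma$ and a finitely supported $f$ with $\widetilde\E(f)<r\Var f$. For $x<n$ let $g_n(x)$ be the probability of reaching $0$ before $n$ from $x$, and put $g_n(x)=0$ for $x\ge n$. By recurrence $g_n\to1$ in $\ell^2(\bpi)$, and $\E(g_n)=\pi_0\lambda_0(1-g_n(1))\to0$. Testing on the span of $f$ and $g_n$ shows that $N(\widetilde\A_n,r)\ge2$ for large $n$. By Theorem \ref{main} with $\varepsilon=1/4$, the polynomial $Q_n$ then has two zeros in $|z|\le C_4r$.

Suppose first that $C_4r<\beta/2$. By Lemma \ref{limit}, some $f_j$ has a nonzero pole in that disk. Since $f_j(z)-\pi_j/z$ is holomorphic for $\re z>-\gamma$, we get $\gamma\le C_4r$.

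Suppose now that $\beta\le2C_4r$. By \eqref{dv} and \eqref{forms}, for every $l$ there is a finite set $H\subset[l,\infty)$ with $\alpha(-\A_H)\le Cr$. Let $\phi_l\ge0$ be a Perron vector of $-\A_H$ with norm one. Then $\PP(t)\phi_l\ge e^{-Crt}\phi_l$, while $\|\Pi\phi_l\|^2\le\sum_{i\ge l}\pi_i\to0$. Hence $\|\PP(t)-\Pi\|\ge e^{-Crt}$, and $\gamma\le Cr$.

Letting $r$ decrease to $\widetilde\gamma$ completes the proof.\qed

\end{document}
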